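# Backward Flatness Decides When Local Losses Can Vanish: Discrete Abstraction of Analytic Control Systems with Noisy Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider whether a policy learned by reinforcement learning in a continuous environment can be certified to any precision by a large enough discrete latent model. Existing certificates scale with the *local transition loss*, an expected total variation distance between true and latent transitions. We determine when this loss can vanish for real-analytic control systems with noisy inputs, under regularity, ergodicity and local controllability assumptions. The transition loss and the state reconstruction error can be made arbitrarily small together if and only if the dynamics pass a rank test, *backward flatness*. If the test succeeds, one latent model serves all latent policies, and under additional boundedness conditions its size is polynomial in the inverse precision. If it fails, the sum of the two errors has a positive lower bound, valid for every latent size, every memoryless encoder and every distilled policy. The test fails for CartPole with Gaussian force noise of any positive variance.

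## 1 Introduction

Policies obtained by *reinforcement learning* (RL) in continuous environments rarely come with guarantees. One way to supply them is to learn a finite *latent model* of the environment, distill the policy into it, and run a model checker. Delgrange, Nowé, and Pérez (2022), building on Gelada et al. (2019), proved that this is sound. If the model preserves labels and has local transition loss $L_{\mathbf P}$, then its discounted reachability values are correct, on average, up to

$$\frac{\gamma L_{\mathbf P}}{1-\gamma},\tag{1}$$

where $\gamma$ is the discount factor. The same quantity bounds an expected bisimulation distance. Later work optimizes such losses more directly (Delgrange, Nowé, and Pérez 2023).

Long horizons therefore need a very small loss. One does not expect zero loss from a finite model, but one might hope that the loss tends to zero as the model grows. This holds when transitions have a Lipschitz density on the state space. In control systems, however, noise often enters through fewer channels than there are state variables. The successors of a state then lie on a curve or surface, and two states of one cell may produce curves that cross different cells. Refining the grid reproduces the same picture at a smaller scale. The question is whether some other encoder, with cells of arbitrary shape, can do better.

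In this paper, we answer this question for analytic dynamics $s'=F(s,u)$ with a noisy input $u$, under the assumptions of Sect. 3. The answer depends only on $F$. We call $F$ *backward-flat* if, generically, every infinitesimal perturbation of the state can be cancelled in finitely many steps by input corrections that do not anticipate future noise. We prove the following.

1. If $F$ is not backward-flat, the transition loss plus the reconstruction error is bounded away from zero over all finite latent models with memoryless, possibly stochastic, encoders (Thm. 4.1). For a sufficiently fine labeling, the transition loss alone is bounded away from zero.
2. If $F$ is backward-flat, an anisotropic grid makes all losses small for all latent policies at once. Under additional boundedness conditions it has polynomial size (Thm. 4.2).

A torque-driven pendulum passes the test, and CartPole does not (Sect. 5).

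The lower bound is the main difficulty, since cells may be arbitrary measurable sets. A small loss lets us couple two runs so that they keep the same latent state. After a few steps, noise has removed any dependence of the mean quantization error on the starting point. The conditional mean of the rescaled difference between the runs is then a non-anticipating perturbation that dies out, which is what backward flatness requires.

**Other related work.** Grid abstractions converge when the transition density is Lipschitz (Abate et al. 2010), and Soudjani and Abate (2014) treat reach-avoid problems under partially degenerate noise. Values can be approximated under weak continuity (Saldi, Yüksel, and Linder 2017), and relational abstractions are available as well (Zamani et al. 2014; Haesaert, Soudjani, and Abate 2017). Neither of the last two approaches requires an encoder with small total variation loss.

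The closest positive results are non-probabilistic. Controllable linear systems and flat systems admit finite bisimulations for suitably adapted partitions (Tabuada and Pappas 2006; Tabuada 2004). Thm. 4.2 is a probabilistic counterpart, and Thm. 4.1 supplies its converse, for which we know no precedent. Among negative results, Fan and Tarraf (2015) exclude exact regular bisimulations of unstable linear systems with finite input alphabets. Delimpaltadakis and Gleizer (2025) bound the size–accuracy trade-off of deterministic systems, with a lower bound that tends to zero as the size grows.

The rank test is the time reversal of the flatness test of Kolar, Diwold, and Schöberl (2019). Backward flatness is studied by Schrotshamer, Kolar, and Schöberl (2026) and in arXiv:2612.13286. Our contribution is its equivalence with the existence of accurate abstractions. Two classical ideas enter the proofs: compensating a perturbation by shifting the noise (e.g., Hairer and Mattingly 2006), and dithering a quantizer (Gray and Stockham 1993).

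## 2 Background

We write $|\cdot|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure, and $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. All maps and kernels are Borel.

**Control systems.** Let $F\colon\mathbb R^d\times\mathbb R^m\to\mathbb R^d$, with partial derivatives $A=\partial_sF$ and $B=\partial_uF$. We denote by $F^k(s;u_0,\dots,u_{k-1})$ the state reached from $s$ under the given inputs. A *cycle* is a sequence with $s_{t+1}=F(s_t,u_t)$ and $s_k=s_0$. It is *controllable* if the derivative of $F^k(s_0;\cdot)$ at its inputs is onto. An equilibrium with controllable linearization, repeated $d$ times, is an example.

**Markov decision processes.** We consider a Markov decision process (MDP) $\mathcal M$ with states $\mathbb R^d$, actions $\mathcal A$, rewards $\mathcal R(s,a)\in[-\frac12,\frac12]$, and a labeling $\ell$ with finitely many values. Its transition kernel $\mathbf P$ is

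$$s'=F(s,u),\qquad u\sim p(\cdot\mid s,a),$$

where $p(\cdot\mid s,a)$ is a density on $\mathbb R^m$. For instance, $u$ may be the action plus Gaussian noise. We allow a set of *terminal* states, from which $s'$ is instead drawn from a fixed reset distribution $\nu$.

**Policies.** A memoryless policy $\pi$ turns $\mathcal M$ into a Markov chain, whose stationary distribution we denote by $\xi_\pi$. A fixed closed loop corresponds to a single action, with the policy absorbed into $p$.

## 3 Latent Space Models

A *latent model* consists of:

- a finite MDP with states $\bar{\mathcal S}$, actions $\bar{\mathcal A}$, transitions $\bar{\mathbf P}$, rewards $\bar{\mathcal R}$ and labels $\bar\ell$;
- a possibly stochastic encoder $\phi(z\mid s)$ and a decoder $g\colon\bar{\mathcal S}\to\mathbb R^d$;
- an action embedding $\psi\colon\mathbb R^d\times\bar{\mathcal A}\to\mathcal A$ and a latent policy $\bar\pi$.

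In state $s$, the agent draws $z\sim\phi(\cdot\mid s)$ and $\bar a\sim\bar\pi(\cdot\mid z)$, and plays $a=\psi(s,\bar a)$. The model *preserves labels* if $\phi(z\mid s)>0$ implies $\bar\ell(z)=\ell(s)$.

**Local losses.** Let $s$ follow the stationary distribution of this policy, and let $\phi\mathbf P(\cdot\mid s,a)$ be the law of the encoded successor. We set

$$L_{\mathbf P}=\mathbb E\,d_{TV}\big(\phi\mathbf P(\cdot\mid s,a),\bar{\mathbf P}(\cdot\mid z,\bar a)\big),$$

$$L_{\mathcal R}=\mathbb E\,|\mathcal R(s,a)-\bar{\mathcal R}(z,\bar a)|,\qquad L_{\mathcal S}=\mathbb E\min\{1,|s-g(z)|\}.$$

For deterministic encoders, the first two are the losses of Delgrange, Nowé, and Pérez (2022). The third is the reconstruction error of the autoencoder. Some requirement on reconstruction or labels is needed, because a one-state model has $L_{\mathbf P}=0$.

We use the following assumptions.

**Assumption 3.1.** $F$ is real-analytic and $DF$ is onto at some point. There is a continuous $J\colon\mathbb R^d\times\mathbb R^d\to\mathbb R^m$ with $J(s,F(s,u))=u$.

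**Assumption 3.2.** The density $p$ is Lipschitz in $(s,u)$ and $\mathcal R$ is Lipschitz in $s$, uniformly in $a$. The laws $p(\cdot\mid s,a)$ form a tight family when $s$ ranges over a bounded set. The terminal set and the label classes have boundaries of volume zero.

**Assumption 3.3.** Every memoryless policy has a unique stationary distribution. These distributions form a tight family and have uniformly integrable densities.

**Assumption 3.4.** There is a controllable cycle $(s_t,u_t)$ in the interior of the nonterminal states. For some $c_0>0$, all stationary densities are at least $c_0$ on a fixed neighborhood of each $s_t$, and $p\ge c_0$ on a fixed neighborhood of each $(s_t,u_t)$, for all actions.

The map $J$ exists for control-affine systems whose input matrix has full column rank. Assumption 3.4 is needed only for the lower bound. Sect. 5 shows that a noisy CartPole satisfies all four assumptions.

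*Remark 1.* For a fixed closed loop without terminal states, Assumption 3.4 follows from the others as soon as some $F^k(s;\cdot)$ has a surjective derivative somewhere (Appendix D).

### 3.1 Backward Flatness

Define subspaces of $\mathbb R^d$ by $D_0(s)=\{0\}$ and

$$D_{j+1}(s)=\big\{v:\ A(s,u)v\in D_j(F(s,u))+\operatorname{Im}B(s,u)\ \text{ for a.e. }u\big\}.\tag{2}$$

Intuitively, $D_j(s)$ contains the perturbations that can be cancelled in $j$ steps, where each correction may depend on current and past inputs only.

**Definition 3.5.** $F$ is *backward-flat* if $D_d(s)=\mathbb R^d$ for almost every $s$.

All dimensions in (2) are constant outside the zero set of a nonzero analytic function (Lem. A.1). Pairs $(s,u)$ outside this set are called *regular*. The next statement relates our definition to the usual local notions; the main theorems do not depend on it.

**Proposition 3.6.** Under Assumption 3.1, suppose $F$ has a regular equilibrium. Then $F$ is backward-flat if and only if its time reversal is flat around that equilibrium, in the sense of Kolar, Diwold, and Schöberl (2019). If $m=1$, this holds if and only if $F$ is static feedback linearizable there.

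## 4 Existence of Accurate Latent Models

The proofs for this section are in Appendices B–D.

### 4.1 A Lower Bound Independent of the Size

**Theorem 4.1.** Under Assumptions 3.1–3.4, suppose $F$ is not backward-flat. Then there is $c>0$ such that every latent model satisfies

$$L_{\mathbf P}+L_{\mathcal S}\ge c.$$

Moreover, there is a labeling by finitely many coordinate thresholds for which every label-preserving model has $L_{\mathbf P}\ge c/2$.

For this labeling, the bound (1) is at least $1$ whenever $\gamma\ge 2/(2+c)$, however the model is trained and whichever policy is distilled.

### 4.2 A Construction for Backward-Flat Systems

**Theorem 4.2.** Under Assumptions 3.1–3.3, suppose $F$ is backward-flat. Let $\varepsilon\in(0,1)$, let $\bar{\mathcal A}\subseteq\mathcal A$ be finite and nonempty, and let $\psi(s,\bar a)=\bar a$. There are a finite latent MDP, a deterministic label-preserving encoder and a decoder such that

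$$L_{\mathbf P}+L_{\mathcal R}+L_{\mathcal S}\le\varepsilon\quad\text{for every latent policy.}$$

Suppose also that, for some $C,\alpha>0$:

- all stationary distributions and input laws are supported in fixed bounded sets;
- $\xi_\pi(E)\le C\operatorname{vol}(E)^\alpha$ for all $\pi$ and $E$;
- within each bounded set, the $\delta$-neighborhood of the label and terminal boundaries has volume $O(\delta^\alpha)$.

Then one can take $|\bar{\mathcal S}|=O(\varepsilon^{-\kappa})$, where $\kappa$ depends only on $\mathcal M$.

### 4.3 The Characterization

Together, the two theorems give our main result.

**Theorem 4.3.** Under Assumptions 3.1–3.4, the following are equivalent.

1. $F$ is backward-flat.
2. The infimum of $L_{\mathbf P}+L_{\mathcal S}$ over all latent models is zero.
3. For every finite labeling whose classes have null boundaries, the infimum of $L_{\mathbf P}$ over label-preserving models is zero.

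For a fixed closed loop, a coarse labeling can already force the lower bound. Let $\mathcal F$ be the smallest $\sigma$-algebra that contains the label classes and whose bounded measurable functions are stable under $\mathbf P$. It describes event bisimilarity (Danos et al. 2006). Call the chain *reduced* if $\mathcal F$ contains all Borel sets up to null sets of the stationary distribution.

**Corollary 4.4.** For a reduced closed loop satisfying Assumptions 3.1–3.4, label-preserving models with $L_{\mathbf P}\to0$ exist if and only if $F$ is backward-flat.

## 5 Classic Control Environments

**Linear systems.** Here $D_j$ is the space of states that can be steered to zero in $j$ steps. Controllable linear systems are therefore backward-flat.

**Fully actuated mechanics.** Consider the Euler scheme with step $\Delta t>0$,

$$q'=q+\Delta t\,\omega,\qquad \omega'=\omega+\Delta t\,\big(f(q,\omega)+G(q)u\big).\tag{3}$$

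If $G(q)$ is invertible, then $D_1=\{\delta q+\Delta t\,\delta\omega=0\}$ and $D_1+\operatorname{Im}B=\mathbb R^d$. Hence $D_2=\mathbb R^d$. This includes the torque-driven pendulum.

**Generic systems with fewer inputs than states.** Let $1\le m<d$ and $F(s,u)=(f(s,u),u)$, where $f$ is a polynomial map of degree at most $r$, with $r\ge2$. Then $D_1(s)=\bigcap_u\ker\partial_sf(s,u)$. The matrices $\partial_sf(0,u)$, for $u$ equal to zero or a standard basis vector, can be prescribed freely. Together they have $(m+1)(d-m)\ge d$ rows, so they have joint rank $d$ for almost every choice of coefficients. In that case $D_1$, and thus every $D_j$, vanishes almost everywhere. Almost every system of this family therefore fails the test.

**CartPole.** Take the Euler dynamics, failure thresholds and uniform reset distribution of CartPole (Brockman et al. 2016), with constant reward and no time limit. Add independent Gaussian noise of any fixed positive variance to the commanded force.

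**Corollary 5.1.** This environment satisfies Assumptions 3.1–3.4 and is not backward-flat. Hence both conclusions of Thm. 4.1 hold for it.

The cause is that the direction in which the force acts on the two velocities turns with the pole angle.

## 6 Conclusion

Under our assumptions, a rank test on the dynamics decides whether accurate discrete latent models can have vanishing local losses. When it fails, more latent states, better optimization and a different distilled policy cannot remove the error.

The constant in Thm. 4.1 is obtained by compactness and may be small. It bounds the certificate, not the actual value error. The theorem does not cover noise-free simulators, so it does not account for the numerical losses reported by Delgrange, Nowé, and Pérez (2022). It also leaves open two remedies for systems that fail the test: encoders with memory, and a non-discrete metric on the latent space.

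## References

- Abate, A.; Katoen, J.-P.; Lygeros, J.; and Prandini, M. 2010. Approximate model checking of stochastic hybrid systems. *Eur. J. Control* 16(6).
- Brockman, G.; et al. 2016. OpenAI Gym. arXiv:1606.01540.
- Carbery, A.; Christ, M.; and Wright, J. 1999. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12(4).
- Danos, V.; Desharnais, J.; Laviolette, F.; and Panangaden, P. 2006. Bisimulation and cocongruence for probabilistic systems. *Inf. Comput.* 204(4).
- Decell, H. P. 1965. An application of the Cayley–Hamilton theorem to generalized matrix inversion. *SIAM Rev.* 7(4).
- Delgrange, F.; Nowé, A.; and Pérez, G. A. 2022. Distillation of RL policies with formal guarantees via variational abstraction of Markov decision processes. *AAAI*.
- Delgrange, F.; Nowé, A.; and Pérez, G. A. 2023. Wasserstein auto-encoded MDPs: Formal verification of efficiently distilled RL policies with many-sided guarantees. *ICLR*.
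- Delimpaltadakis, G.; and Gleizer, G. 2025. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977.
- Fan, D.; and Tarraf, D. C. 2015. Finite uniform bisimulations for linear systems with finite input alphabets. arXiv:1510.04209.
- Gelada, C.; Kumar, S.; Buckman, J.; Nachum, O.; and Bellemare, M. G. 2019. DeepMDP: Learning continuous latent space models for representation learning. *ICML*.
- *A geometric characterization of backward-flat nonlinear discrete-time systems.* 2026. arXiv:2612.13286.
- Gray, R. M.; and Stockham, T. G. 1993. Dithered quantizers. *IEEE Trans. Inf. Theory* 39(3).
- Haesaert, S.; Soudjani, S.; and Abate, A. 2017. Verification of general Markov decision processes by approximate similarity relations and policy refinement. *SIAM J. Control Optim.* 55(4).
- Hairer, M.; and Mattingly, J. C. 2006. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.* 164(3).
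- Kolar, B.; Diwold, J.; and Schöberl, M. 2019. Necessary and sufficient conditions for difference flatness. arXiv:1909.02868.
- Saldi, N.; Yüksel, S.; and Linder, T. 2017. On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. *Math. Oper. Res.* 42(4).
- Schrotshamer, J.; Kolar, B.; and Schöberl, M. 2026. Testing backward-flatness of nonlinear discrete-time systems. arXiv:2602.08385.
- Soudjani, S.; and Abate, A. 2014. Probabilistic reach-avoid computation for partially degenerate stochastic processes. *IEEE Trans. Autom. Control* 59(2).
- Tabuada, P. 2004. Flatness and finite bisimulations in discrete time. *MTNS*.
- Tabuada, P.; and Pappas, G. J. 2006. Linear time logic control of discrete-time linear systems. *IEEE Trans. Autom. Control* 51(12).
- Zamani, M.; Mohajerin Esfahani, P.; Majumdar, R.; Abate, A.; and Lygeros, J. 2014. Symbolic control of stochastic systems via approximately bisimilar finite abstractions. *IEEE Trans. Autom. Control* 59(12).

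## Appendix A. Details on Backward Flatness

This appendix uses only Assumption 3.1. Since $F$ is a submersion almost everywhere, preimages of null sets under $F$ are null. In particular, a nonzero analytic function remains nonzero after composition with $F$.

Let $\Pi_j(s)$ be the orthogonal projector onto $D_j(s)^\perp$. Writing $^+$ for the pseudoinverse, set

$$E_j=\Pi_j(F)B,\qquad Q_j=(I-E_jE_j^+)\,\Pi_j(F)A.$$

The membership in (2) is equivalent to $Q_j(s,u)v=0$. By induction, $D_j(s)\subseteq D_{j+1}(s)$ for all $s$.

### A.1 Regular Points

**Lemma A.1.** There are nonzero analytic functions $h_0(s)$ and $h(s,u)$, with $h$ an analytic multiple of $h_0(s)h_0(F(s,u))$, such that the following hold for $j\le d$.

(a) On $\{h_0\neq0\}$, $\Pi_j$ has constant rank and equals an analytic matrix divided by $h_0$. Moreover, $D_d=D_{d+1}$ there.

(b) On the *regular set* $\{h\ne0\}$, $DF$ is onto, $E_j$ has constant rank, and $E_j^+$ and $Q_j$ equal analytic matrices divided by $h$.

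(c) If $v\in D_{j+1}(s)$, then $Q_j(s,u)v=0$ whenever $(s,u)$ is regular. Conversely, if this equation holds on a positive-measure set of such $u$, then $v\in D_{j+1}(s)$.

All numerators are analytic on the whole space.

*Proof.* Call a matrix function *tame* if it equals $M/w$ on $\{w\ne0\}$, with $M$ and $w\not\equiv0$ analytic everywhere. Tameness is preserved by sums, products and composition with $F$. It is also preserved by pseudoinversion. Indeed, where $M$ has its maximal rank $r$, the matrix $M^+$ is a polynomial in the entries of $M$ divided by the sum of the squared $r\times r$ minors (Decell 1965).

Clearly $\Pi_0=I$ is tame. If $\Pi_j$ is tame, so is $Q_j$, say $Q_j=\tilde Q/w$. Choose $u^0$ with $w(\cdot,u^0)\not\equiv0$. When $w(s,u^0)\ne0$, analyticity in $u$ gives

$$D_{j+1}(s)=\bigcap_u\ker\tilde Q(s,u).$$

For each $s$, some $d$ inputs realize this intersection. Choose $u^1,\dots,u^d$ to maximize the largest rank, over $s$, of

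$$M(s)=\sum_{i=1}^d\tilde Q(s,u^i)^\top\tilde Q(s,u^i).$$

Wherever this rank is attained and $w(s,u^0)\neq0$, we have $\Pi_{j+1}=MM^+$. Thus $\Pi_{j+1}$ is tame.

The generic dimensions of the $D_j$ are nondecreasing, so $D_j=D_{j+1}$ almost everywhere for some $j\le d$. By (2) and Fubini's theorem, this equality passes to all larger indices. Multiplying the finitely many denominators and sums of squared minors gives $h_0$ and $h$. Then (a) and (b) hold, with $D_d=D_{d+1}$ extended by continuity. Finally, (c) holds because an analytic function of $u$ that vanishes on a set of positive measure vanishes identically. ∎

### A.2 The Local Quotient

**Lemma A.2.** Each $D_j$, $j\le d$, is involutive on $\{h_0\ne0\}$.

*Proof.* This is trivial for $j=0$. Assume it for $j$, and work near a regular pair. Since $F$ is a submersion there, $(DF)^{-1}D_j$ is involutive. Any vector field $v(s)$ in $D_{j+1}$ has the lift

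$$\big(v,\,-E_j^+\Pi_j(F)Av\big)\in(DF)^{-1}D_j.\tag{4}$$

The bracket of two such lifts lies in $(DF)^{-1}D_j$ and has first component $[v_1,v_2](s)$. Hence $Q_j[v_1,v_2]=0$ on an open set of inputs, and Lem. A.1(c) gives $[v_1,v_2]\in D_{j+1}$. States occurring in regular pairs are dense, so continuity finishes the proof. ∎

Let $e=d-\dim D_d$. By Frobenius' theorem, near any point of $\{h_0\neq0\}$ there is a submersion $\chi$ to $\mathbb R^e$ with $\ker D\chi=D_d$. We call it a *quotient chart*.

**Lemma A.3.** Let $O$ be an open set of regular pairs on which $\Theta(s,u)=(\chi(s),\chi'(F(s,u)))$ is defined, for quotient charts $\chi,\chi'$. Put $T(s,u)=\operatorname{Im}D\Theta(s,u)$.

(a) $T$ is continuous. Uniformly for $w,w'$ in a compact subset of $O$, as $|w-w'|\to0$,

$$\operatorname{dist}\big(\Theta(w')-\Theta(w),T(w)\big)\le o(1)\,|\Theta(w')-\Theta(w)|.$$

(b) If $(\bar v,0)\in T(s,u)$ for a positive-measure set of $u$, then $\bar v=0$.

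*Proof.* The kernel of $D\Theta$ consists of the pairs $(v,v')$ with $v\in D_d$ and $\Pi_d(F)Av+E_dv'=0$. Since $D_d=D_{d+1}$, this equation is solvable for every $v\in D_d$. The kernel thus has constant dimension $\dim D_d+m-\operatorname{rank}E_d$. By the constant rank theorem, $\Theta$ maps small neighborhoods onto embedded submanifolds with tangent spaces $T$. Short chords of a submanifold are asymptotically tangent, which gives (a) by compactness.

For (b), fix $v$ with $D\chi(s)v=\bar v$. For each given $u$, there is $v_u$ with $D\chi(s)v_u=\bar v$ and $Q_d(s,u)v_u=0$. Since $v-v_u\in D_d=D_{d+1}$, also $Q_d(s,u)v=0$. Lem. A.1(c) gives $v\in D_d(s)$, so $\bar v=0$. ∎

### A.3 Proof of Proposition 3.6

We use Thms. 8 and 9 of Kolar, Diwold, and Schöberl (2019). They concern a submersive system $f$ with independent inputs, near an equilibrium where the following distributions have constant dimension. Let $\Delta_0=0$, and let $\mathcal E_j$ consist of the state–input vectors whose state component lies in $\Delta_j$. Let $\Delta_{j+1}$ be the image under $Df$ of the largest $f$-projectable subdistribution of $\mathcal E_j$. The system is flat if and only if the $\Delta_j$ reach full dimension. It is static feedback linearizable if and only if, in addition, every $\mathcal E_j$ is projectable.

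At regular pairs $B=E_0$ has rank $m$, because its rank is constant and $F(s,\cdot)$ is injective. Complete $s'=F(s,u)$ to local coordinates $(s',\zeta)$. The *time reversal* is the system $s=f(s',\zeta)$, which is submersive and has independent inputs.

If $\Delta_j=D_j$, then $\mathcal E_j=(DF)^{-1}D_j$. Its projectable fields project into $D_{j+1}$ by Lem. A.1(c), and the lifts (4) attain all of $D_{j+1}$. Thus $\Delta_j=D_j$ for all $j$, which proves the first claim.

If $m=1$, then $\dim D_{j+1}\le\dim\mathcal E_j=\dim D_j+1$. Reaching full dimension forces equality at each step, so every $\mathcal E_j$ is projectable and $f$ is linearizable. A single-input Brunovský form is a shift register, and so is its reversal. Hence $f$ is linearizable if and only if $F$ is, which proves the second claim. ∎

## Appendix B. Proof of Theorem 4.1

Since $F$ is not backward-flat, $e\ge1$. Suppose that a sequence of latent models, indexed by $n$, has $L_{\mathbf P}+L_{\mathcal S}\to0$. All terms $o(1)$ below refer to $n\to\infty$.

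We use the following standard fact, obtained by straightening submersions locally and applying a partition of unity.

**(S)** The image of a continuous, compactly supported signed density under a smooth family of maps, each submersive on its support, has a density that is jointly continuous in the parameter and the target point.

### B.1 A Reference Chain

We may assume that the cycle of Assumption 3.4 consists of regular pairs. To see this, note that $(x,\mathbf u)\mapsto(x,F^k(x;\mathbf u))$ is a submersion near the cycle. Paths with only regular steps form an open dense set, since $h(x_t,u_t)$ is a nonzero analytic function of the path for each $t$. The pairs $(x,y)$ joined by a nearby regular path therefore form an open dense set near $(s_0,s_0)$. Choose $x,y$ joined in both directions and concatenate the two paths. The resulting cycle is regular and controllable, and it lies in the neighborhoods of Assumption 3.4.

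Denote this cycle again by $(s_t,u_t)$ and its length by $k$, and extend it periodically. Choose quotient charts $\chi_t$ near $s_t$ with $\chi_{t+k}=\chi_t$. Choose neighborhoods $O_t$ of $(s_t,u_t)$ on which Lem. A.3 applies, with tangent spaces $T_t$. Take them so small that, for $(x,u)\in O_t$, the states $x$ and $F(x,u)$ are nonterminal and all the lower bounds of Assumption 3.4 apply.

Let $W_t$ be the closed ball around $u_t$ of radius $\rho_1$ for $t<k$, and of radius $\rho_2$ for $k\le t<2k$. Let $\Omega_0$ be the closed ball of radius $\rho_1$ around $s_0$, and put $\Omega_{t+1}=F(\Omega_t\times W_t)$. Choose $\rho_2$ and then $\rho_1$ small enough that:

- $\Omega_t\times W_t\subset O_t$ for $t<2k$;
- for $t\in\{0,k\}$ and $x\in\Omega_t$, the map $F^k(x;\cdot)$ is submersive on $W_t\times\dots\times W_{t+k-1}$;
- every $x\in\Omega_k$ is steered to $s_0$ by an interior point of $W_k\times\dots\times W_{2k-1}$.

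The last property follows from the implicit function theorem.

Fix continuous densities $q_t$ that are positive exactly on the interior of $W_t$. A *reference step* from $X_t$ draws

$$U_t\sim q_t,\qquad X_{t+1}=F(X_t,U_t),\qquad Z_{t+1}\sim\phi_n(\cdot\mid X_{t+1}).$$

By (S) and compactness of $\Omega_k$, there are $b,C_1>0$ such that, starting from any $x\in\Omega_t$ at any time $t\le k$,

$$\mathbb P\big(|X_{2k}-s_0|<\rho_1/2\big)\ge b,\qquad X_{2k}\text{ has density at most }C_1.\tag{5}$$

### B.2 Coupling States with the Same Code

Let $\lambda_n(dx,z)=\phi_n(z\mid x)\,dx$. Given a nonterminal state $x$ and its code $z$, the agent's input $U$ has density

$$p_n(u\mid x,z)=\sum_{\bar a}\bar\pi_n(\bar a\mid z)\,p(u\mid x,\psi_n(x,\bar a)).$$

These densities are uniformly Lipschitz in $u$, hence uniformly bounded. They are at least $c_0$ on $W_t$ when $x\in\Omega_t$. With $Z'\sim\phi_n(\cdot\mid F(x,U))$, define

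$$\begin{aligned}\delta_n(x,z)={}&d_{TV}\Big(\operatorname{Law}(Z'),\sum_{\bar a}\bar\pi_n(\bar a\mid z)\bar{\mathbf P}_n(\cdot\mid z,\bar a)\Big)\\&+\min\{1,|x-g_n(z)|\}+\mathbb E\min\{1,|F(x,U)-g_n(Z')|\}.\end{aligned}$$

Convexity of $d_{TV}$, stationarity and Assumption 3.4 give

$$\int_{\Omega_t\times\bar{\mathcal S}_n}\delta_n\,d\lambda_n\le (L_{\mathbf P}+2L_{\mathcal S})/c_0\to0.\tag{6}$$

**Lemma B.1.** There are $\theta_n\to0$ and sets $G_{n,t}\subseteq\Omega_t\times\bar{\mathcal S}_n$, for $t\le2k$, whose relative complements have $\lambda_n$-measure $o(1)$ and on which $\delta_n\le\theta_n$. For $t<2k$, a reference step from any point of $G_{n,t}$ enters $G_{n,t+1}$ with probability at least $1-\theta_n$.

*Proof.* For $t=2k$, apply Markov's inequality to (6). Given $G_{n,t+1}$, let $j_n(x)$ be the probability that a reference step from $x$ misses it. Since $F$ is submersive on $O_t$, the image of $\operatorname{vol}|_{\Omega_t}\otimes q_t$ has bounded density. Hence $\int_{\Omega_t}j_n\to0$. Apply Markov's inequality to $\delta_n+j_n$, and continue backward. ∎

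Call $(x,y,z)$ a *twin at time $t$* if both $(x,z)$ and $(y,z)$ lie in $G_{n,t}$. For large $n$, this implies $|x-y|\le2\theta_n$.

**Lemma B.2.** Given a twin at time $t<2k$, the reference steps $(U,Z')$ from $x$ and $(\tilde U,\tilde Z')$ from $y$ can be coupled so that, with probability $1-o(1)$,

$$Z'=\tilde Z',\qquad |U-\tilde U|\le o(1),\qquad (F(x,U),F(y,\tilde U),Z')\text{ is a twin}.$$

The bounds are uniform over twins.

*Proof.* It suffices to check the construction below along an arbitrary sequence of twins. First use the agent's input densities $f=p_n(\cdot\mid x,z)$ and $\tilde f=p_n(\cdot\mid y,z)$. The two laws of the next code are within $2\theta_n$ in total variation. Couple the codes maximally, and then draw each input from its conditional law given its code. Call this coupling $\mu$.

With $\mu$-probability $1-o(1)$, the codes agree and both successors lie within $o(1)$ of $g_n(Z')$. On this event, uniform continuity of $J$ on compact sets gives $|U-\tilde U|=o(1)$ whenever either input lies in $W_t$. Thus $f-\tilde f$ tends to zero against continuous test functions supported in $W_t$. By equicontinuity, it tends to zero uniformly on $W_t$.

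Put $w=q_t/f$ and $\tilde w=q_t/\tilde f$, extended by zero outside $W_t$. These weights are uniformly bounded and equicontinuous, and $\sup|w-\tilde w|\to0$. The measure

$$\min\{w(U),\tilde w(\tilde U)\}\cdot\mu$$

therefore has mass $1-o(1)$ and is at most a constant times $\mu$. Its marginals are dominated by the laws of the two reference steps. Complete it to a coupling by adding the normalized product of the residual marginals. This gives the first two properties, and Lem. B.1 gives the third. Every operation is measurable in $(x,y,z)$. ∎

We iterate this coupling, and let the two runs continue independently after the first failure. Each run, $(X_t,Z_t,U_t)$ or $(Y_t,\tilde Z_t,\tilde U_t)$, is a reference chain. Moreover, $U_t$ has law $q_t$ conditionally on the joint past.

### B.3 A Common Scale for the Cells

The *width* of a set $H\subseteq\Omega_t\times\bar{\mathcal S}_n$ is

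$$\sup\{|\chi_t(x)-\chi_t(y)|:\ (x,z),(y,z)\in H\}.$$

Fix $0<\beta<\min\{b/(8C_1),\operatorname{vol}\Omega_0\}$. Let $r_n$ be the infimum of the widths of subsets of $\Omega_0\times\bar{\mathcal S}_n$ whose relative complement has $\lambda_n$-measure at most $\beta$.

A set of width $r$ has measure $O(|\bar{\mathcal S}_n|\,r^e)$. Since the model is finite and $e\ge1$, we get $r_n>0$. Choose an admissible set $H_n$ of width at most $2r_n$. For large $n$, the set $G_{n,0}$ is admissible too, so its width is at least $r_n$.

**Lemma B.3.** For $t\le k$, the width of $G_{n,t}$ is $O(r_n)$.

*Proof.* There is $c_1\in(0,1)$ such that, for all $i<2k$, $x\in\Omega_i$ and unit vectors $\bar v$,

$$q_i\{u:\operatorname{dist}((\bar v,0),T_i(x,u))<c_1\}\le b/(8k).\tag{7}$$

Otherwise, take counterexamples with $c_1\to0$, with $i$ fixed and $(x,\bar v)$ convergent. The upper limit of the corresponding input sets has positive measure. On it, the limiting vector $(\bar v,0)$ lies in $T_i(x,u)$, contradicting Lem. A.3(b).

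Run the coupling from any twin at time $t$ until time $2k$, and put $R_i=\chi_i(Y_i)-\chi_i(X_i)$. On success, Lem. A.3(a) gives

$$\operatorname{dist}\big((R_i,R_{i+1}),T_i(X_i,U_i)\big)\le o(1)\,(|R_i|+|R_{i+1}|).\tag{8}$$

Apply (7) conditionally on the past, in the direction of $R_i$. Outside the exceptional inputs, (8) implies $|R_{i+1}|\ge c_1|R_i|/2$ for large $n$. So with probability at least $1-b/4-o(1)$, the coupling succeeds and

$$|R_{2k}|\ge(c_1/2)^{2k}|R_t|.$$

By (5), both runs end in $\Omega_0$ with probability at least $b-o(1)$. Each ends in $(\Omega_0\times\bar{\mathcal S}_n)\setminus H_n$ with probability at most $C_1\beta\le b/8$. Hence, with probability at least $b/2-o(1)$, the last display holds and both runs end in $H_n$ with the same code. On this event $|R_{2k}|\le2r_n$. Since $R_t$ is deterministic, $|R_t|\le2(2/c_1)^{2k}r_n$. ∎

### B.4 Averaging the Quantization Error

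Choose twins $(x_n,y_n,z_n)$ at time $0$ with $|\chi_0(y_n)-\chi_0(x_n)|\ge r_n/2$, and run the coupling until time $k$. Put $V_t=R_t/r_n$ if it has succeeded up to time $t$, and $V_t=0$ otherwise. By Lem. B.3, these vectors are uniformly bounded.

Write $\mathbf U=(U_0,\dots,U_{k-1})$. Along a subsequence, $x_n\to x$, the vector $V_0$ tends to some $\bar v\ne0$, and $(\mathbf U,V_0,\dots,V_k)$ converges in law. In the limit, $U_t$ has law $q_t$ and is independent of $(U_0,\dots,U_{t-1},V_0,\dots,V_t)$. With $X_t=F^t(x;U_0,\dots,U_{t-1})$, inequality (8) yields

$$(V_t,V_{t+1})\in T_t(X_t,U_t)\quad\text{almost surely}.\tag{9}$$

**Lemma B.4.** In the limit, $\mathbb E[V_k\mid\mathbf U]=0$.

*Proof.* For each code $z$ occurring in $G_{n,k}$, choose $x_z$ with $(x_z,z)\in G_{n,k}$. Define

$$\eta_n(s,z)=\big(\chi_k(s)-\chi_k(x_z)\big)/r_n\quad\text{on }G_{n,k},$$

and $\eta_n=0$ elsewhere. Let $\bar\eta_n(s)=\sum_z\phi_n(z\mid s)\eta_n(s,z)$. These functions are uniformly bounded by Lem. B.3. On success,

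$$V_k=\eta_n(Y_k,\tilde Z_k)-\eta_n(X_k,Z_k),\qquad|\mathbf U-\tilde{\mathbf U}|=o(1).$$

Let $f$ be a continuous function of the inputs. Let $\varrho(y,\cdot)$ be the density of the image of $f\prod_{t<k}q_t$ under $F^k(y;\cdot)$. For the $n$-th model,

$$\begin{aligned}\mathbb E[f(\mathbf U)V_k]&=\mathbb E[f(\tilde{\mathbf U})\bar\eta_n(Y_k)]-\mathbb E[f(\mathbf U)\bar\eta_n(X_k)]+o(1)\\&=\int_{\Omega_k}\bar\eta_n(s)\big(\varrho(y_n,s)-\varrho(x_n,s)\big)\,ds+o(1).\end{aligned}$$

This tends to zero by (S), because $|x_n-y_n|\to0$. ∎

In the limit, set $M_t=\mathbb E[V_t\mid\mathbf U]$. By the independence above, $M_t$ depends only on $U_0,\dots,U_{t-1}$. The space $T_t(X_t,U_t)$ is linear and determined by $\mathbf U$, so (9) gives $(M_t,M_{t+1})\in T_t(X_t,U_t)$.

Suppose $M_{t+1}=0$. Conditioning on $U_0,\dots,U_{t-1}$ gives $(M_t,0)\in T_t(X_t,u)$ for almost every $u\in W_t$. Hence $M_t=0$ by Lem. A.3(b). Starting from Lem. B.4, backward induction yields $\bar v=M_0=0$, a contradiction. This proves $L_{\mathbf P}+L_{\mathcal S}\ge c$ for some $c>0$.

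For the second claim, choose a cube of stationary probability at least $1-c/4$ under every policy. Using coordinate thresholds, divide it into label classes of diameter at most $c/4$. In a label-preserving model, decode each latent state to a point carrying its label. This leaves $L_{\mathbf P}$ unchanged and gives $L_{\mathcal S}\le c/2$. Hence $L_{\mathbf P}\ge c/2$. ∎

## Appendix C. Proof of Theorem 4.2

It suffices to obtain total loss $O(\varepsilon)$ with an absolute constant.

**A contracting correction.** On the regular set, define

$$\Gamma(s,u)=-\sum_{j<d}E_j^+\,\Pi_j(F)\,A\,\big(\Pi_j(s)-\Pi_{j+1}(s)\big).$$

For $v\in D_{j+1}(s)\cap D_j(s)^\perp$, we have $\Pi_j(F)(A+B\Gamma)v=Q_jv=0$. Hence $A+B\Gamma$ maps $D_{j+1}(s)$ into $D_j(F)$. For $K\ge1$, define the norms

$$\|v\|_s=\max_{0\le j<d}K^j|\Pi_j(s)v|\ \ge|v|.$$

Backward flatness gives $\Pi_d(s)=0$ at regular pairs, so

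$$\|(A+B\Gamma)v\|_{F(s,u)}\le K^{-1}\|A+B\Gamma\|\,\|v\|_s.\tag{10}$$

**Removing singular points.** Choose closed cubes $\mathsf X$ and $\mathsf U$ such that $\xi_\pi(\mathsf X)\ge1-\varepsilon$ for all $\pi$, and $p(\mathsf U\mid s,a)\ge1-\varepsilon$ for all $s\in\mathsf X$ and all $a$. Let

$$\mathsf R=\{(s,u)\in\mathsf X\times\mathsf U:\ |h(s,u)|\ge\tau\}.$$

The zero set of $h$ is null, $p$ is bounded, and the stationary densities are uniformly integrable. For small $\tau>0$, a stationary step therefore has $(s,u)\notin\mathsf R$ with probability at most $3\varepsilon$, under every policy.

Choose $\Lambda\ge2$ with the following properties for all $(s,u)\in\mathsf R$:

- the ball of radius $1/\Lambda$ around $(s,u)$ is regular;
- on this ball, $\|A+B\Gamma\|$ and the $C^2$ norms of $F$ and $\Gamma$ are at most $\Lambda$;
- all $\Pi_j$ are $\Lambda$-Lipschitz on the balls of radius $1/\Lambda$ around $s$ and $F(s,u)$.

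**The partition.** Let $\eta\in(0,1)$ be a parameter, and put $K=16\sqrt d\,\Lambda/\eta$. Divide $\mathsf X$ into coarse cubes of side $\sigma\le(2\sqrt d\,\Lambda K^d)^{-1}$.

Suppose $(s,u)\in\mathsf R$ and $x\in\{s,F(s,u)\}$ lies in a coarse cube with center $o$. Then $\big|\|v\|_x-\|v\|_o\big|\le|v|/2$, so

$$\tfrac12\|v\|_o\le\|v\|_x\le2\|v\|_o.\tag{11}$$

In each coarse cube, choose an orthonormal basis adapted to the flag $D_1(o)\subseteq\dots\subseteq D_{d-1}(o)\subseteq\mathbb R^d$. Number its $d$ successive, possibly empty, blocks by $j=0,\dots,d-1$. For a parameter $\delta\le\sigma$, lay a grid of boxes with side $\delta K^{-j}$ along block $j$. Two points of a box differ by at most $\sqrt d\,\delta$ in $\|\cdot\|_o$. Conversely, a displacement of norm at most $\eta\delta$ changes each coordinate by at most $\eta$ times the corresponding side.

Intersect the boxes with their coarse cubes, add the complement of $\mathsf X$ as one piece, and split every piece by label and terminal status. The resulting cells define $\phi$. Choose $g(z)$ in cell $z$, and set

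$$\bar{\mathbf P}(\cdot\mid z,a)=\phi\mathbf P(\cdot\mid g(z),a),\qquad\bar{\mathcal R}(z,a)=\mathcal R(g(z),a).$$

There are $O((K^d/\delta)^d)$ cells. In the following estimates, implied constants may depend on $\mathsf X$ and $\mathsf U$.

Let $\mathsf N\subseteq\mathsf X$ consist of the points that lie within relative distance $\eta$ of a face of their box, or within distance $\delta$ of a coarse-cube, label or terminal boundary. Then

$$\operatorname{vol}\mathsf N\le O(\eta+\delta/\sigma)+\omega(\delta),$$

where $\omega(\delta)\to0$ accounts for the label and terminal boundaries. Choose $\eta$, then $K$ and $\sigma$, and finally $\delta$, so that $\xi_\pi(\mathsf N)\le\varepsilon$ for all $\pi$. A point of $\mathsf X\setminus\mathsf N$ stays in its cell under any displacement of size at most $\eta\delta$ in the norm of its coarse cube.

**The transition loss.** Terminal states contribute nothing. Let $s\in\mathsf X$ be nonterminal, and put $y=g(\phi(s))$ and $v=y-s$. On $\{u:(s,u)\in\mathsf R\}$, define $\Phi(u)=u+\Gamma(s,u)v$.

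Require $\delta\le c_d\,\eta/(K^d\Lambda^3)$ for a small constant $c_d$ depending on the dimensions. If $F(s,u)$ lies in a coarse cube with center $o'$, then Taylor's formula, (10) and (11) give

$$\|F(y,\Phi(u))-F(s,u)\|_{o'}\le\frac{4\sqrt d\,\Lambda\delta}{K}+O(K^d\Lambda^3\delta^2)\le\eta\delta.$$

Thus the two successors share a cell whenever $F(s,u)\in\mathsf X\setminus\mathsf N$.

The map $\Phi$ is injective. Indeed, two inputs with the same image are within $2\Lambda|v|<1/\Lambda$ of each other, and at that distance $u\mapsto\Gamma(s,u)v$ is a strict contraction. The Jacobian of $\Phi$ is $1+O(\Lambda\delta)$, so

$$p(\Phi(u)\mid y,a)\,|\det D\Phi(u)|\ge p(u\mid s,a)-O(\Lambda\delta).$$

For any set of cells, change variables on the inputs $u$ with $(s,u)\in\mathsf R$ whose successor lies in those cells and in $\mathsf X\setminus\mathsf N$. This yields

$$\begin{aligned}&d_{TV}\big(\phi\mathbf P(\cdot\mid s,a),\phi\mathbf P(\cdot\mid y,a)\big)\\&\quad\le\mathbb P\big((s,u)\notin\mathsf R\ \text{ or }\ s'\notin\mathsf X\setminus\mathsf N\mid s,a\big)+O(\Lambda\delta).\end{aligned}$$

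Since $s'$ is also stationary, averaging gives $L_{\mathbf P}\le5\varepsilon+O(\Lambda\delta)$. Moreover, $L_{\mathcal R}+L_{\mathcal S}\le2\varepsilon+O(\delta)$. Decreasing $\delta$ proves the first claim.

**The size.** Under the additional hypotheses, $\mathsf X$ and $\mathsf U$ can be fixed independently of $\varepsilon$. On a compact cube, a nonzero analytic function satisfies $\operatorname{vol}\{|h|<\tau\}=O(\tau^{\alpha'})$ for some $\alpha'>0$ (see Carbery, Christ, and Wright 1999). By Markov's inequality, the $u$-sections of this set have volume at most $\tau^{\alpha'/2}$ outside a set of states of volume $O(\tau^{\alpha'/2})$. Hence $1/\tau$ can be taken polynomial in $1/\varepsilon$.

By Lem. A.1, $\Gamma$ and the $\Pi_j$ are analytic matrices divided by powers of $h$ or $h_0$. On $\mathsf R$, both $|h_0(s)|$ and $|h_0(F(s,u))|$ are at least a constant times $\tau$. So $\Lambda$ is polynomial in $1/\tau$. The remaining requirements allow $1/\eta$, $K$, $1/\sigma$ and $1/\delta$ to be polynomial in $1/\varepsilon$, and the same then holds for the number of cells. ∎

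## Appendix D. Remaining Proofs

### D.1 Proof of Remark 1

Almost every stationary path starts in the support of $\xi$ and has regular steps with $p>0$. By analyticity, $F^k(s_0;\cdot)$ is submersive at its first $k$ inputs. By Poincaré recurrence, it has states $s_n$, $n>k$, arbitrarily close to $s_0$. The implicit function theorem steers such a state to $s_k$, using inputs close to the first $k$. This closes a controllable cycle based at $s_k$, along which $p>0$ and $DF$ is onto.

Stationarity and (S) give a positive lower bound on the density of $\xi$ near $s_k$. This bound propagates along the cycle, because every step is submersive. ∎

### D.2 Proof of Corollary 4.4

Sufficiency is Thm. 4.2. Conversely, take label-preserving models with $L_{\mathbf P}\to0$. Let $\mathcal C$ consist of the bounded Borel functions $f$ for which there are uniformly bounded $f_n\colon\bar{\mathcal S}_n\to\mathbb R$ with $\mathbb E|f(s)-f_n(z)|\to0$.

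This is an algebra that contains the label indicators and is closed under bounded $\xi$-almost-everywhere limits. It is also stable under $\mathbf P$. Indeed, writing $\bar{\mathbf P}_n$ for the latent chain, stationarity gives

$$\mathbb E|\mathbf Pf(s)-\bar{\mathbf P}_nf_n(z)|\le\mathbb E|f(s)-f_n(z)|+2\|f_n\|_\infty L_{\mathbf P}.$$

By the monotone class theorem, $\mathcal C$ contains all bounded $\mathcal F$-measurable functions. Since the chain is reduced, it contains every truncated coordinate function. This provides decoders with $L_{\mathcal S}\to0$, so $F$ is backward-flat by Thm. 4.1. ∎

### D.3 Proof of Corollary 5.1

The dynamics have the form (3), with $q=(x,\theta)$ and a drift $f$ that depends only on $(\theta,\dot\theta)$. The input vector is

$$G=b(\theta)\,\big(1,\,-\cos\theta/l_*\big),$$

where $b>0$ is analytic and $l_*$ is $4/3$ of the pole's half-length. The drift is analytic too, and $G\neq0$ provides $J$.

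In the linearization at the origin, $y=x+l_*\theta$ satisfies $\ddot y=g_0\theta$, where $g_0>0$ is gravity, and the force enters $\ddot\theta$ with a nonzero coefficient. The linearization is thus controllable. Euler discretization preserves the Kalman rank, so the origin gives a controllable cycle. Assumption 3.1 follows. Assumption 3.2 is immediate for threshold labels.

From any nonterminal state, the cart position two steps later, barring earlier termination, is affine in the first input with slope bounded away from zero. Gaussian noise therefore causes termination within two steps with probability bounded below, uniformly over states and policies. So the termination time $T$ has uniformly geometric tails, and the unique stationary distribution is

$$\xi_\pi=\frac{\sum_{t\ge0}\mathbb P_\nu(s_t\in\cdot,\ t\le T)}{\mathbb E_\nu[T+1]}.$$

The $t$-th summand is dominated by the image of $\nu\otimes(\sum_ap(\cdot\mid a))^{\otimes t}$ under $F^t$. This is a finite, absolutely continuous measure that does not depend on $\pi$. With the geometric tails, this proves Assumption 3.3. The term $t=0$ bounds $\xi_\pi$ below by a fixed multiple of $\nu$, which is uniform on a box around the origin. This proves Assumption 3.4.

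Finally, let $v=(\delta x,\delta\theta,\delta\dot x,\delta\dot\theta)\in D_1(s)$, where $\sin\theta\cos\theta\ne0$. The vector $Av$ is affine in $u$, and $\operatorname{Im}B=\{0\}\times\mathbb RG$.

- The coefficient of $u$ gives $\delta\theta\,G'(\theta)\in\mathbb RG$. Since $\sin\theta\neq0$, we get $\delta\theta=0$.
- The position components give $\delta\dot\theta=0$ and $\delta x=-\Delta t\,\delta\dot x$.
- The velocity components then give $(\delta\dot x,0)\in\mathbb RG$. Since $\cos\theta\ne0$, we get $\delta\dot x=0$.

Thus $D_1=D_0=\{0\}$ almost everywhere. By (2), the same holds for every $D_j$, so $F$ is not backward-flat. ∎
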